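# State-Space-Free Finite-Time Bounds for Parallel Rollout and Policy Switching

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast Monte Carlo versions of parallel rollout and policy switching come to improve a set of heuristic policies in a Markov decision process. With a vanishing random perturbation of its improvement step, parallel rollout satisfies a finite-time bound that does not depend on the number of states and is tight up to a constant. We prove that this bound fails without the perturbation. We also show that a form of policy switching is minimax optimal among all memoryless simulation-based methods.

## 1. INTRODUCTION

Consider a Markov decision process (MDP) with finite state and action sets $X$ and $A$, transition probabilities $P^a_{xy}$, costs normalized so that $|C(x,a)|\le 1$, and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. A stationary policy $\pi:X\to A$ has the value

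$$V^\pi(x)=E\Big[\sum_{k\ge0}\gamma^kC(x_k,\pi(x_k))\,\Big|\,x_0=x\Big].$$

We are given a set $\Delta$ of $K$ heuristic policies, and we want one stationary policy that does as well as

$$J(x)=\min_{\pi\in\Delta}V^\pi(x).$$

We call $V^\mu(x)-J(x)$ the *loss* of a policy $\mu$ at $x$. Chang, Givan and Chong [8] gave two policies whose loss is nowhere positive. *Parallel rollout* acts greedily with respect to $J$. *Policy switching* copies, at each state, the action of a heuristic that attains $J$ there.

Chang [7] replaced the functions $V^\pi$ by iteratively updated Monte Carlo estimates. His main theorem says that the loss of the resulting parallel rollout policy is asymptotically nonpositive. His finite-time corollary involves the largest Bellman residual over $X$ and gives no rate.

A rate follows from the maximum-norm bounds for greedy policies [16] [5]. With Hoeffding's inequality and a union bound, that argument gives, after $t$ averaging iterations and with probability $1-\delta$, a loss of order

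$$H^2\sqrt{\log(K|X|/\delta)/t}.\tag{1}$$

Hansson and Wahlberg [12] recently gave occupation-weighted bounds for rollout and showed that the maximum-norm bound is tight for worst-case errors. Guarantees free of $|X|$ are known when new samples are drawn at every decision [14], or when a policy is trained with a learning oracle [9] [13]. They do not cover the method of [7], in which one stored table determines a stationary policy. There, the errors in the table can steer the system toward the states where the table is worst.

This paper proves the following.

- A perturbed improvement step replaces $|X|$ in (1) by $|A|H$, with no additional simulation. The conclusion of the main theorem of [7] still holds (Theorem 1).
- This bound is tight in all of $K,|A|,H,\delta,t$, for every size of the perturbation (Theorem 2).
- The unperturbed rule of [7] does not satisfy it. For expected loss $\epsilon$, that rule can need order $H^5/\epsilon^2$ iterations where the perturbed rule needs $O(H^4\log H/\epsilon^2)$ (Theorem 3).
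- Policy switching has a state-space-free bound with no perturbation (Theorem 4). The optimal number of simulator queries per decision, among all memoryless model-free methods, is $\Theta(KH^5/\epsilon^2)$ (Theorem 5).

Several ideas are borrowed. The perturbed step is the exponential mechanism [15], and using its stability to control adaptivity follows [10]. Our separate accounting for each table entry is in the spirit of [11]. Randomized policies were proposed as a remedy for planner overfitting in [1]. The lower bound of Theorem 5 uses the slowly absorbing states of [4] and the averaged change of measure of [3].

## 2. FINITE-TIME ANALYSIS

For $\Phi:X\to\mathbb R$, let

$$T_\mu(\Phi)(x)=C(x,\mu(x))+\gamma\sum_yP^{\mu(x)}_{xy}\Phi(y),\qquad T(\Phi)(x)=\min_\mu T_\mu(\Phi)(x).$$

Monotonicity gives $T_\pi(J)\le T_\pi(V^\pi)=V^\pi$ for $\pi\in\Delta$, and hence $T(J)\le J$.

Given a policy $\mu$ with transition matrix $P_\mu$ and an initial state $x$, write

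$$\langle\Phi\rangle=(1-\gamma)\sum_{k\ge0}\gamma^k(P_\mu^k\Phi)(x).$$

Under the weights $(1-\gamma)\gamma^k$, the mean of $k+1$ is $H$. Telescoping gives, also for randomized stationary $\mu$,

$$V^\mu(x)-J(x)=H\langle T_\mu(J)-J\rangle.\tag{2}$$

The estimates are computed as in [7]:

$$V^\pi_{t+1}(x)=(1-\alpha_t)V^\pi_t(x)+\alpha_tG^\pi_t(x),\qquad J_t(x)=\min_{\pi\in\Delta}V^\pi_t(x).$$

Here $G^\pi_t(x)\in[-H,H]$ is the discounted cost of a sample path of $\pi$ from $x$. The stepsizes $\alpha_t\in(0,1]$ and the initial values $V_0^\pi(x)\in[-H,H]$ are deterministic. We assume that the vectors $(G^\pi_t(x))_{\pi\in\Delta}$ are independent for different pairs $(t,x)$.

Set $b_0=1$, $v_0=0$ and

$$b_{t+1}=(1-\alpha_t)b_t,\qquad v_{t+1}=(1-\alpha_t)^2v_t+\alpha_t^2.$$

For *sample averaging*, $\alpha_t=1/(t+1)$, we have $b_t=0$ and $v_t=1/t$ when $t\ge1$.

Fix $t\ge1$ and define

$$\sigma=H\sqrt{v_t},\qquad e(y)=\max_{\pi\in\Delta}|V^\pi_t(y)-EV^\pi_t(y)|,\qquad Z(y)=J_t(y)-\min_{\pi\in\Delta}EV_t^\pi(y).$$

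The variables $Z(y)$ are independent, $|Z|\le e$, and $|EV^\pi_t-V^\pi|\le2Hb_t$. The squared weights of the samples in $V_t^\pi$ sum to $v_t$, so Hoeffding's lemma gives

$$E\exp(\lambda e(y))\le2K\exp(\lambda^2\sigma^2/2),\qquad\lambda\ge0.\tag{3}$$

Throughout, $c$ and $c'$ denote positive absolute constants.

### 2.1 Parallel Rollout

*Perturbed improvement step.* Let $Q_t(x,a)=C(x,a)+\gamma\sum_yP^a_{xy}J_t(y)$. Draw independent standard Gumbel variables $\zeta(x,a)$ once, independently of the simulation. For $\tau\ge0$ define the stationary policy

$$\mu_t^\tau(x)\in\arg\min_{a\in A}\{Q_t(x,a)-\tau\zeta(x,a)\}.$$

The rule of [7] is $\mu_t^0$. For $\tau>0$, conditionally on the estimates, the actions at different states are independent and

$$\Pr\{\mu_t^\tau(x)=a\mid J_t\}=\frac{\exp(-Q_t(x,a)/\tau)}{\sum_{a'}\exp(-Q_t(x,a')/\tau)}.\tag{4}$$

**Theorem 1.** Let $\delta\in(0,1)$, $\Lambda=\log(8K^2|A|H/\delta)$, $\tau_t=H\sqrt{v_t/\Lambda}$ and $\mu_t=\mu_t^{\tau_t}$.

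(a) For each $t\ge1$ and each $x\in X$, with probability at least $1-\delta$,

$$V^{\mu_t}(x)\le T(J)(x)+8H^2\sqrt{v_t\Lambda}+4H^2b_t.$$

The same bound holds for $EV^{\mu_t}(x)$.

(b) If $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, then with probability one, for all sufficiently large $t$,

$$V^{\mu_t}(x)\le T(J)(x)\le\min_{\pi\in\Delta}V^\pi(x),\qquad x\in X.$$

The proof rests on the following lemma. It shows that the policy cannot locate a large error $Z(y)$, because $Z(y)$ has little influence on the path until the path has put substantial weight on $y$. Put

$$F(x)=\max_{a\in A}\sum_yP^a_{xy}|Z(y)|.$$

**Lemma 2.1.** Let $\tau>0$, and let $x_0,x_1,\dots$ be a path of $\mu_t^\tau$ from a fixed state. With the expectation taken over the estimates, the perturbations and the path,

$$E\exp(F(x_k)/\tau)\le4K^2|A|(k+1)\exp\big(5\sigma^2/(2\tau^2)\big).$$

**Proof:** Define

$$w(x,y)=\max_aP^a_{xy},\qquad U_y=\min\Big\{1,\sum_{j=0}^kw(x_j,y)\Big\}.$$

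Then $\sum_yU_y\le|A|(k+1)$. By convexity, and because $w(x_k,y)\le U_y$,

$$\exp(F(x_k)/\tau)\le\sum_yU_y\exp(|Z(y)|/\tau).\tag{5}$$

Fix $y$. For real $z$, let $\phi(z)$ be the mean of $U_y$ when $Z(y)$ is set to $z$ and the other entries keep their laws. We claim that

$$\phi(z)\le\exp(|z-z'|/\tau)\,\phi(z')\quad\text{for all }z,z'.\tag{6}$$

Condition on the other entries. Let $\nu$ be the first $j\le k$ with $\sum_{i\le j}w(x_i,y)\ge1$, or $\nu=k$ if there is none. Then $U_y$ is a function of the stopped history $(x_0,a_0,\dots,a_{\nu-1},x_\nu)$.

A history that uses two different actions at one state has probability zero. The probability of any other stopped history is a product of transition probabilities and of one factor (4) for each distinct state among $x_0,\dots,x_{\nu-1}$.

Changing $Z(y)$ from $z'$ to $z$ shifts the numbers $Q_t(x_j,a)$, $a\in A$, by amounts that lie in an interval of length $w(x_j,y)|z-z'|$. The factor for $x_j$ is therefore multiplied by at most $\exp(w(x_j,y)|z-z'|/\tau)$. Since $\sum_{j<\nu}w(x_j,y)<1$, the whole product is multiplied by at most $\exp(|z-z'|/\tau)$. This proves (6).

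By independence, (6) and Jensen's inequality,

$$E[U_y\exp(|Z(y)|/\tau)]\le\phi(0)\,E\exp(2|Z(y)|/\tau),$$

$$EU_y\ge\phi(0)\,E\exp(-|Z(y)|/\tau)\ge\frac{\phi(0)}{E\exp(|Z(y)|/\tau)}.$$

Eliminating $\phi(0)$ and applying (3) with $\lambda=2/\tau$ and $\lambda=1/\tau$ gives

$$E[U_y\exp(|Z(y)|/\tau)]\le4K^2\exp\big(5\sigma^2/(2\tau^2)\big)\,EU_y.$$

Sum over $y$ and use (5). ∎

**Proof of Theorem 1:** For any policy $\mu$, let $s=T_\mu(J_t)-T(J_t)$. Since $|J_t-J|\le|Z|+2Hb_t$,

$$T_\mu(J)-T(J)\le s+2F+4Hb_t.$$

Also $H\langle J-T(J)\rangle\ge J(x)-T(J)(x)$, because $J-T(J)\ge0$. Hence (2) yields

$$V^\mu(x)\le T(J)(x)+H\langle s\rangle+2H\langle F\rangle+4H^2b_t.\tag{7}$$

Take $\mu=\mu_t$ and $\tau=\tau_t$. Suppose $x_j$ is visited for the first time at step $j$. Given the estimates and the past, its action has law (4), so the conditional mean of $\exp(s(x_j)/\tau)$ is at most $|A|$. The state $x_k$ is first visited at some step $j\le k$. Therefore

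$$E\exp(s(x_k)/\tau)\le|A|(k+1).$$

Average this bound and that of Lemma 2.1 over $k$. By Jensen's inequality and $\sigma^2/\tau^2=\Lambda$,

$$E\exp(\langle s\rangle/\tau)\le|A|H,\qquad E\exp(\langle F\rangle/\tau)\le4K^2|A|H\exp(5\Lambda/2).$$

By Markov's inequality, each of the bounds $\langle s\rangle\le\tau\Lambda$ and $\langle F\rangle\le\frac72\tau\Lambda$ fails with probability at most $\delta/2$. By Jensen's inequality, both hold in expectation. Since $\tau\Lambda=H\sqrt{v_t\Lambda}$, (7) proves (a).

Under the conditions of (b), the Robbins–Monro theorem [6, Chapter 4] gives $V_t^\pi\to V^\pi$ with probability one. Moreover,

$$v_t=\sum_{i<t}\alpha_i^2\prod_{i<j<t}(1-\alpha_j)^2\to0$$

by dominated convergence. Thus $Q_t(x,a)-\tau_t\zeta(x,a)$ converges to $C(x,a)+\gamma\sum_yP^a_{xy}J(y)$. There are finitely many pairs $(x,a)$, so eventually $T_{\mu_t}(J)=T(J)$. Then (2) gives $V^{\mu_t}\le T(J)$. ∎

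*Tightness of the bound.* No choice of $\tau$ improves the order of Theorem 1(a), apart from the trivial bound $2H$ on the loss.

**Theorem 2.** Let $H\ge2$, $|A|\ge2$, $K\ge1$, $t\ge1$ and $0<\delta\le1/100$. Use sample averaging, with the heuristics simulated independently. There are an MDP, a set of $K$ heuristics and a state $x$ such that, for every $\tau\ge0$,

$$\Pr\Big\{V^{\mu_t^\tau}(x)-J(x)\ge c\min\{H,H^2\sqrt{\Lambda/t}\}\Big\}\ge\delta.$$

We need a standard tail estimate.

**Lemma 2.2.** Let $S$ be a sum of $t$ independent uniform signs. Let $m\in\{1,\dots,t\}$ and $r=\frac13\sqrt{m/t}$. Then $\Pr\{S\ge tr\}\ge11^{-m}$.

**Proof:** Split the signs into $m$ blocks, each of size at least $t/(2m)$. The sum over a block of size $n$ has second moment $n$ and fourth moment at most $3n^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt n/2$ with probability at least $3/32>1/11$. If this happens in every block, then $S\ge\sqrt{mt/8}\ge tr$. ∎

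The next two constructions share some notation. The actions are $0,\dots,|A|-1$. There are absorbing states $\oplus$, $\ominus$ and $o$, with costs $1$, $-1$ and $0$ per step. To *gamble* is to move at no cost to $\oplus$ or $\ominus$ with equal probabilities. If a heuristic gambles at a state, its value there is $0$ and its estimate is $\gamma HS/t$, where $S$ is a sum of $t$ signs.

Given $m$ and $r$ as in Lemma 2.2, we put $d=\min\{1,\gamma^2Hr/4\}$. Note that $\gamma^H\ge1/4$ when $H\ge2$.

**Proof of Theorem 2:** Let $m=\min\{t,m_0\}$, where $m_0=\lfloor\log_{11}(K|A|H/(32\delta))\rfloor$. Then $m_0\ge1$ and $m_0\ge c\Lambda$.

Let $n=\lfloor H\rfloor$. Take states $z_i$ and $y_{i,a}$ for $1\le i\le n$ and $a\ne0$, and put $z_{n+1}=o$.

- At $z_i$, action $0$ leads to $z_{i+1}$ at no cost. Action $a\ne0$ leads to $y_{i,a}$ at cost $d$.
- At $y_{i,a}$, action $0$ gambles. Every other action returns to $z_i$ at cost $-d/2$.

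All heuristics use action $0$ at these states, and they differ only on additional unreachable states. Thus $J(z_i)=J_t(z_i)=0$.

The estimates at the states $y_{i,a}$ involve $K(|A|-1)n\ge K|A|H/4$ independent sums of signs. Each is at most $-tr$ with probability at least $32\delta/(K|A|H)$. So with probability at least $1-\exp(-8\delta)\ge4\delta$, one of them is. For the corresponding pair $(i,a)$,

$$Q_t(z_i,a)\le d-\gamma^2Hr<0=Q_t(z_i,0).$$

Given such estimates, with probability at least $1/2$ the policy chooses a nonzero action somewhere on the chain. Let $z_j$ be the first such state, and let $y$ be its successor. At $y$, returning has $Q_t$-value $-d/2$ and gambling has $Q_t$-value $0$. So the policy returns with conditional probability at least $1/2$. It then cycles forever, and its value at $z_1$ is

$$\gamma^{j-1}\frac{d-\gamma d/2}{1-\gamma^2}\ge\frac{dH}{16}.$$

This has probability at least $\delta$, and $d\ge c\min\{1,H\sqrt{\Lambda/t}\}$. ∎

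*Greedy improvement step.* We now show that the perturbation is necessary.

**Theorem 3.** (a) For every $t\ge1$ and $x\in X$,

$$EV^{\mu_t^0}(x)\le T(J)(x)+2H^2\sqrt{2v_t\big(\log(2K)+\min\{\log|X|,H\log|A|\}\big)}+4H^2b_t.$$

(b) Let $H\ge2$ and $|A|\ge2$, and use sample averaging. Let $\ell$ be an integer with $\log(2t)\le\ell\le H\log|A|$. There are an MDP with at most $\exp(8\ell)$ states, two heuristics and a state $x$ such that

$$V^{\mu_t^0}(x)-J(x)\ge c\min\{H,H^2\sqrt{\ell/t}\}$$

both in expectation and with probability at least $1/11$.

**Proof:** (a) By convexity, each variable $\sum_yP^a_{x'y}|Z(y)|$ satisfies the bound (3). A maximum of $n$ variables satisfying (3) has mean at most $\sigma\sqrt{2\log(2Kn)}$.

Generate the transitions of the path by independent random maps $X\times A\to X$, one per step. Given these maps, the pair $(x_k,a)$ lies in a set of at most $|A|^{k+1}$ pairs that does not depend on the estimates. Hence

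$$EF(x_k)\le\sigma\sqrt{2(\log(2K)+(k+1)\log|A|)}.$$

Also $F\le\max_ye(y)$, so $EF(x_k)\le\sigma\sqrt{2\log(2K|X|)}$. Average over $k$, use concavity of the square root, and apply (7) with $s=0$.

(b) We make the greedy policy read the location of a large error from the fractional part of a sum of estimates.

Let $m=\min\{\ell,t\}$, $p=\Pr\{S\ge tr\}$ and $n=\lfloor1/p\rfloor$. By Lemma 2.2 and symmetry, $2\le n\le11^\ell$. Let $s^*\ge1$ be the least possible value of $S$ that is at least $tr$. Put

$$c_j=s^*-\frac{j}{2n}\ \ge\ \frac{tr}2,\qquad j=1,\dots,n.$$

Take states $y_j$ and $z_j$ for $1\le j\le n$.

- At $y_j$, action $0$ gambles. The other actions stay at $y_j$ at cost $\gamma c_j/t$.
- At $z_j$, action $0$ leads to $y_j$ at no cost. The other actions stay at $z_j$ at cost $d$.

The heuristic $\pi_1$ always uses action $0$. The heuristic $\pi_2$ uses action $1$ at the states $y_j$ and action $0$ elsewhere. Thus

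$$J_t(y_j)=(\gamma H/t)\min\{S_j,c_j\},$$

where the $S_j$ are independent sums of signs.

The statistic $Y=\sum_j\min\{S_j,c_j\}$ lies in the grid $\frac1{2n}\mathbb Z\cap[-nt,nt]$, which has $4n^2t+1\le\exp(7\ell)$ points. If exactly one index $j$ has $S_j\ge s^*$, then $Y\equiv-j/(2n)\pmod 1$, so $Y$ identifies $j$.

Add a balanced search tree whose leaves are the grid points and whose inner nodes have between $2$ and $|A|$ children. Its root is $x$, and its depth is at most $\lceil7\ell/\log|A|\rceil\le7H+1$. The MDP then has at most $10n^2t\le\exp(8\ell)$ states.

At an inner node with $b$ children, number the children $0,\dots,b-1$ in decreasing order of their grid values. Separate them by thresholds $\theta_1>\dots>\theta_{b-1}$ that are not grid points. Let $\kappa=\gamma^2H/(nt)$, and let $\eta>0$ be small.

- At an inner node, action $a<b$ costs $-\eta\kappa(\theta_1+\dots+\theta_a)$. With probability $\eta a$ it leads to a uniformly chosen $y_j$, and otherwise to child $a$. Any further actions copy action $0$.
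- At a leaf congruent to $-j/(2n)$ modulo $1$, where $1\le j\le n$, action $0$ leads to $o$ at no cost. The other actions lead to $z_j$ at cost $-\eta$.
- At any other leaf, all actions lead to $o$ at no cost.

Both $J$ and $J_t$ vanish on the tree. At an inner node $x'$ we therefore have

$$Q_t(x',a)=\eta\kappa\sum_{i=1}^a(Y-\theta_i),\qquad a<b.$$

This is minimized by the child whose subtree contains the leaf $Y$.

Consider the event that exactly one $j$ has $S_j\ge s^*$ and that $V_t^{\pi_1}(z_j)\le0$ for this $j$. By independence and symmetry, its probability is at least

$$\tfrac12np(1-p)^{n-1}\ge\tfrac14\exp(-1)>\tfrac1{11}.$$

On this event $J_t(z_j)\le0$, so the greedy policy moves from the leaf $Y$ to $z_j$. It stays there forever, because

$$Q_t(z_j,0)\ge\gamma^2Hr/2>d\ge Q_t(z_j,1).$$

It reaches $z_j$ within $8H$ steps with probability $1-O(\eta)$. Its value at $x$ is thus at least $4^{-8}dH-O(\eta)$ as $\eta\to0$.

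Off the event, its value is at least $-O(\eta)$, since every policy has nonnegative value at $o$, $y_j$ and $z_j$. Finally, $d\ge\frac1{48}\min\{1,H\sqrt{\ell/t}\}$. Taking $\eta$ small enough proves both assertions. ∎

**Corollary 2.1.** Let $K=|A|=2$, fix $\epsilon>0$ and $\delta\in(0,1)$, and use sample averaging. As $H\to\infty$, the number of iterations needed for expected loss at most $\epsilon$ at every state of every MDP is $\Theta(H^5/\epsilon^2)$ for the rule of [7]. It is $O(H^4\log H/\epsilon^2)$ for the rule of Theorem 1.

**Proof:** The upper bounds follow from Theorems 3(a) and 1(a). For large $H$, Theorem 3(b) applies with $\ell=\lfloor H\log2\rfloor$ to every $t\le H^5/\epsilon^2$. ∎

### 2.2 Policy Switching

*Stored estimates.* Let $\mu_t^{\rm ps}$ copy, at each state $y$, a heuristic that minimizes $V_t^\pi(y)$. Each estimate now affects the action at only one state, and no perturbation is needed.

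**Theorem 4.** For each $t\ge1$, $x\in X$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$V^{\mu_t^{\rm ps}}(x)\le J(x)+2H^2\sqrt{2v_t\log(2KH/\delta)}+4H^2b_t.$$

**Proof:** If $\pi$ is copied at $y$, then

$$T_{\mu_t^{\rm ps}}(J)(y)\le V^\pi(y)\le J(y)+2e(y)+4Hb_t.$$

The event that $y$ is first visited at step $j$ is independent of $e(y)$. Summing over $j\le k$ and using (3) gives

$$E\exp(\lambda e(x_k))\le2K(k+1)\exp(\lambda^2\sigma^2/2).$$

Thus $E\exp(\lambda\langle e\rangle)\le2KH\exp(\lambda^2\sigma^2/2)$. Chernoff's bound and (2) finish the proof. ∎

*Model-free on-line computation.* We finally ask whether an entirely different method could use the simulator more efficiently. We adopt the planning model of [14] [17].

A *planner with budget $N$* is given $X,A,\gamma,\Delta$ and the current state. It makes at most $N$ adaptive queries at arbitrary state-action pairs and then outputs an action. Each query returns the cost and an independent sample of the next state. Calls use independent randomness and share no memory, so the planner defines a randomized stationary policy.

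Let $\mathcal L(N)$ be the infimum, over planners with budget $N$, of the worst loss over all MDPs with discount factor $\gamma$, all sets of $K$ heuristics and all states.

**Theorem 5.** For $H\ge16$, $K\ge2$ and $N\ge KH^4$,

$$cH^{5/2}\sqrt{K/N}\le\mathcal L(N)\le c'H^{5/2}\sqrt{K/N}.$$

The upper bound is attained by a form of policy switching.

For the lower bound, fix a planner. Take $A=\{1,\dots,K\}$, the heuristics $\pi_i\equiv i$, and $X=\{1,\dots,L\}$, where $L$ will be large. In our MDP, repeating the previous action earns a small hidden rebate. The planner's expected rebate is charged one step in advance. The planner therefore roughly breaks even, whereas a heuristic collects every rebate. Put

$$D=\lfloor H\rfloor,\qquad W=32D^2,\qquad\rho=10^{-3}\sqrt{KH/N},$$

and let $f(u)$ be $\rho u/D$ clipped to $[-\frac14,\frac14]$.

We first describe the dynamics on *types*. There is an absorbing *dead* type with cost $0$. The other types are triples $(h,i,u)$, with height $0\le h\le D$, previous action $0\le i\le K$, and level $u\in\mathbb Z$.

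A type of height $0$ costs $1$ per step under every action. It becomes dead with probability

$$\beta(u)=\frac1{H-1}\Big(\frac1{1/2+f(u)}-1\Big)$$

and otherwise is unchanged. Its value is $H(1/2+f(u))$.

At height $h\ge1$ the cost is $0$, and action $a$ leads from $(h,i,u)$ to

$$(h-1,\ a,\ u+g+\xi),\qquad g=\lceil Dq_{h-1,a}(u)\rceil-D\,\mathbf 1\{a=i\}.\tag{8}$$

Here $\xi$ is independent and uniform on $\{-W,\dots,W\}$.

The functions $q_{h,a}$ are defined through *ideal calls* of the planner. An ideal call starts with one node of a given type. Every query at a node returns its cost and creates a new node, whose type is drawn from the dynamics. The planner sees only costs and labels, and each node receives an independent uniform label in $X$. A repeated label refers to its newest node. A query at a label that no node carries returns cost $0$ and the same label.

Set $q_{0,a}=0$. For $h\ge1$, let $p_{h,a}(u)$ be the probability of output $a$ in an ideal call at $(h,a,u)$, and set $q_{h,a}(u)=Ep_{h,a}(u+\xi)$. A call at height $h$ involves only the functions $q_{h',a}$ with $h'<h$, so this is a valid induction. We have $|g|\le D$ and

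$$|q_{h,a}(u)-q_{h,a}(u')|\le\frac{|u-u'|}{2W+1}\le\frac{|u-u'|}{64D^2}.\tag{9}$$

**Lemma 2.3.** For all $h\ge1$ and all $u$, $\ \frac1K\sum_{i=1}^Kq_{h,i}(u)\le\frac58$.

**Proof:** It suffices to prove the bound for $p_{h,i}$. Compare ideal calls at $(h,0,u)$ and $(h,i,u)$. Include in the transcript the planner's randomness, the labels, the variables $\xi$ and the death indicators. A transcript determines the type of every node under each of the two hypotheses.

Below the root, the two types of a node differ only if the node descends from action $i$ at the root, and then only in level. The difference is $D$ after the first transition. By (8) and (9), each further transition turns a difference $\omega$ into at most $(1+\frac1{64D})\omega+1$. The difference therefore never exceeds $2D\exp(1/64)\le3D$.

Only the death indicators at these descendants have different conditional laws. Their parameters $\beta,\beta'$ lie in $[\frac1{3(H-1)},\frac15]$ and differ by at most $48\rho/(H-1)$. The Kullback–Leibler divergence of one such query is at most

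$$\frac{(\beta-\beta')^2}{\beta'(1-\beta')}\le\frac{8640\rho^2}{H-1}\le\frac K{100N}.$$

Let $N_i$ count the queries at descendants of action $i$. Let the subscript $0$ refer to the call at $(h,0,u)$. The chain rule and Pinsker's inequality give

$$p_{h,i}(u)\le{\Pr}_0\{\text{output }i\}+\sqrt{KE_0N_i/(200N)}.$$

Since $\sum_iN_i\le N$, the average over $i$ is at most $1/K+1/\sqrt{200}\le5/8$. ∎

**Lemma 2.4.** Let $\bar\mu$ be the policy on types that acts by ideal calls. At the type $(D,0,0)$,

$$V^{\bar\mu}-\frac1K\sum_{i=1}^KV^{\pi_i}\ge\rho HD/32.$$

**Proof:** Let $\Xi$ and $R$ be the sums of the terms $\xi$ and $g$ in (8) over the first $D$ steps. Then $|R|\le D^2$, and the value of any policy is

$$\gamma^DH\big(1/2+Ef(\Xi+R)\big).$$

Suppose $\bar\mu$ takes action $a$ at height $h\ge2$ and level $u$. By (9), it repeats $a$ at the next step with conditional probability

$$q_{h-1,a}(u+g)\le q_{h-1,a}(u)+\frac1{64D}.$$

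So the expected rebate at height $h-1$ exceeds the charge $\lceil Dq_{h-1,a}(u)\rceil$ by at most $1/64$. There is no rebate at the first step. Hence $E^{\bar\mu}R\ge-D/64$.

Under $\pi_i$, the level at height $h$ is within $D^2$ of the sum $\Xi_h$ of the earlier noise terms. By (9),

$$R\le\sum_{h=2}^D\big(Dq_{h-1,i}(\Xi_h)+D/64+1-D\big).$$

The law of $\Xi_h$ does not depend on $i$. Lemma 2.3 and $D\ge16$ give

$$\frac1K\sum_iE^{\pi_i}R\le(D-1)\Big(1-\frac{23D}{64}\Big)\le-\frac{17D^2}{64}.$$

Thus $E^{\bar\mu}R$ exceeds this average by at least $D^2/4$.

It remains to account for the clipping. The number $f(\Xi+R)-f(\Xi)$ always lies between $0$ and $\rho R/D$. Since $\rho D\le1/8$, it equals $\rho R/D$ whenever $\rho|\Xi|/D\le1/8$. By Chebyshev's inequality, $\operatorname{Var}\xi\le W^2/2$ and $N\ge KH^4$, this condition fails with probability at most $2^{15}\rho^2D^3\le1/16$. So under every policy,

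$$|Ef(\Xi+R)-Ef(\Xi)-\rho ER/D|\le\rho D/16.$$

The term $Ef(\Xi)$ does not depend on the policy. The difference of values is therefore at least $\gamma^DH(\rho D/4-\rho D/8)\ge\rho HD/32$. ∎

**Proof of Theorem 5:** For the lower bound, we realize the types in a finite MDP. Let $\mathcal T$ consist of the dead type and the types with $|u|\le(D-h)(D+W)$. This set is closed under transitions, and its size does not depend on $L$.

Make $B\ge|\mathcal T|$ copies of each type and take $L=B^2$. Place the copies in $X$ by a uniformly random injection $\psi$. The remaining states are absorbing with cost $0$. A transition draws the next type and then a uniform copy of that type.

For $\theta\in\mathcal T$, let $p^\psi(a|\theta)$ be the planner's probability of output $a$, averaged over the copies of $\theta$. Let $\bar p(a|\theta)$ be the corresponding probability in an ideal call.

Run two calls with independent randomness and the same $\psi$, at independent uniform copies of $\theta$. Reveal $\psi$ only as it is needed, and put $n=2(N+1)$. These calls can be coupled to coincide with two independent ideal calls until one of the following occurs:

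- A copy is drawn twice. This has probability at most $n^2/B$.
- A new ideal label equals a label already returned or queried. This has probability at most $n^2/L$.
- The second ideal call queries a label created in the first. By their independence, this has probability at most $n^2/L$.
- A queried label that has not appeared before belongs to a copy. This has probability at most $n|\mathcal T|B/(L-n)$.

These bounds tend to zero as $B\to\infty$, uniformly over planners. Hence the first two moments of $p^\psi(a|\theta)$ are $\bar p(a|\theta)+o(1)$ and $\bar p(a|\theta)^2+o(1)$. It follows that

$$E\sum_{\theta,a}\big(p^\psi(a|\theta)-\bar p(a|\theta)\big)^2\to0.$$

For fixed $\psi$, start the planner's policy at a uniform copy of $(D,0,0)$. Its sequence of types is a Markov chain with action probabilities $p^\psi$. Only the first $D$ actions matter, so its mean value is within $HDK\max|p^\psi-\bar p|$ of $V^{\bar\mu}$. The values of the heuristics depend only on the type.

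By Lemma 2.4, for large $B$ there are an injection $\psi$ and a copy of $(D,0,0)$ at which the loss is at least $\rho HD/64$. This is at least $cH^{5/2}\sqrt{K/N}$.

For the upper bound, treat the heuristics at the current state $x$ as the arms of a bandit. To pull $\pi$, draw $k\ge0$ with probability $(1-\gamma)\gamma^k$, simulate $\pi$ from $x$, and report $HC(x_k,\pi(x_k))$. The report lies in $[-H,H]$ and has mean $V^\pi(x)$. The number of queries used has mean $H$ and variance at most $H^2$.

For $K$ arms with independent rewards in $[0,1]$ and $n\ge K$ rounds, the MOSS algorithm has expected cumulative regret at most $49\sqrt{nK}$ relative to the best mean [2]. Run it for $n=\lfloor N/(2H)\rfloor$ rounds, with the reports rescaled to rewards. Let $\hat\pi$ be the arm pulled in a uniformly chosen round, and output $\hat\pi(x)$.

If the budget runs out, let $\hat\pi$ be any heuristic. By Chebyshev's inequality, this has probability at most $1/n$. The induced policy $\mu$ therefore satisfies, at every $x$,

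$$T_\mu(J)(x)-J(x)\le EV^{\hat\pi}(x)-J(x)\le98H\sqrt{K/n}+2H/n.$$

Now (2) gives the upper bound. ∎

Since $\mathcal L$ is nonincreasing, Theorem 5 has the following consequence.

**Corollary 2.2.** For $H\ge16$, $K\ge2$ and $0<\epsilon\le c\sqrt H$, the least budget that guarantees loss at most $\epsilon$ is $\Theta(KH^5/\epsilon^2)$.

## 3. CONCLUDING REMARKS

Theorems 1(a) and 4 hold for each initial state separately. Replacing $\delta$ by $\delta/|X|$ makes them hold for all states at once. Both use the independence of the simulations started at different states, so they do not cover the TD($\lambda$) estimates also considered in [7]. Whether a state-space-free bound holds for those estimates is left open.

The absence of memory is essential in Theorem 5. A controller with memory can run the bandit once, at the initial state, and follow the selected heuristic thereafter. It then needs only $O(KH^3/\epsilon^2)$ queries for expected loss $\epsilon$. Corollary 2.2 shows that deciding afresh at every state costs a further factor of order $H^2$, whatever method is used.

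## REFERENCES

[1] D. Arumugam et al., "Mitigating planner overfitting in model-based reinforcement learning," arXiv:1812.01129, 2018.

[2] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *Proc. COLT*, 2009.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. on Computing*, vol. 32, 2002, pp. 48–77.

[4] M. G. Azar, R. Munos, and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Machine Learning*, vol. 91, 2013, pp. 325–349.

[5] A. Barreto et al., "Successor features for transfer in reinforcement learning," *Proc. NeurIPS*, 2017.

[6] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[7] H. S. Chang, "Stochastic iterative approximation for parallel rollout and policy switching," *Proc. 17th IFAC World Congress*, 2008.

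[8] H. S. Chang, R. Givan, and E. K. P. Chong, "Parallel rollout for online solution of partially observable Markov decision processes," *Discrete Event Dynamic Systems*, vol. 14, 2004, pp. 309–341.

[9] C.-A. Cheng, A. Kolobov, and A. Agarwal, "Policy improvement via imitation of multiple oracles," *Proc. NeurIPS*, 2020.

[10] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," *Proc. STOC*, 2015.

[11] V. Feldman and T. Zrnic, "Individual privacy accounting via a Rényi filter," *Proc. NeurIPS*, 2021.

[12] A. Hansson and B. Wahlberg, "Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems," arXiv:2605.22965, 2026.

[13] M. Hussing, M. Kearns, A. Roth, S. Sengupta, and J. Sorrell, "Oracle-efficient reinforcement learning for max value ensembles," arXiv:2405.16739, 2024.

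[14] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, vol. 49, 2002, pp. 193–208.

[15] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *Proc. FOCS*, 2007.

[16] S. P. Singh and R. C. Yee, "An upper bound on the loss from approximate optimal-value functions," *Machine Learning*, vol. 16, 1994, pp. 227–233.

[17] G. Weisz, P. Amortila, and C. Szepesvári, "Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions," arXiv:2010.01374, 2020.
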